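# A Short Convergence Analysis of Table-Based drQ via Reward Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed reward Q-learning (drQ) learns one Q-function for each type of reward. Juozapaitis et al. showed that, in a finite discounted MDP and under the usual conditions for Q-learning, each of these tables converges almost surely to the corresponding value of the optimal policy. We give a short proof that bounds each table by differences of ordinary Q-learning runs, using a single induction. The argument applies whenever the claimed limit is well defined, meaning that all optimal policies agree on it, and in particular when the optimal policy is unique. When optimal policies disagree, it confines the limit points between their values. A one-state example shows that the tables then need not converge to the values of any policy.

## 1 Introduction

A reinforcement learning (RL) agent is easier to understand when its action values are split by source. A delivery robot, for example, might report that a detour costs time but lowers the expected damage to its cargo. For such a report to be trusted, each part of the value must be correct, and not only the total. Juozapaitis, Koul, Fern, Erwig, and Doshi-Velez [4, Theorem 1] gave this guarantee for table-based drQ, an algorithm adapted from multi-agent RL [6].

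The total learned by drQ is an ordinary Q-learning iterate, so the work lies in the components. A small change in the tables can switch the greedy action and move a component's target by a large amount. The argument in [4] deals with this by waiting for a stage of learning after which the component updates are governed by a contraction.

This paper takes a shorter route. We imagine ordinary Q-learning being run on the same experience, with the weight of one reward type slightly raised or lowered. At every step, that run dominates the correspondingly reweighted drQ tables. Raising the weight bounds the component from above, and lowering it bounds the component from below. Under the usual conditions, the two bounds have the same limit whenever the optimal policies agree on the component's value.

## 2 Decomposed Rewards and Their Values

We consider an MDP $(S,A,T,R)$ with finite $S$ and $A$ and discount factor $\gamma\in[0,1)$. The reward is a sum $R=\sum_{c\in C}R_c$ over a finite set of types. A policy is a map $\pi:S\to A$, so there are finitely many policies. We write $Q_c^\pi$ for the Q-function of $\pi$ under $R_c$, and $Q^\pi=\sum_c Q_c^\pi$. Maxima, limits, and inequalities of tables are taken entry by entry, and $\|\cdot\|$ is the maximum norm.

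We use the following textbook facts, which hold for any scalar reward [10, Section 6.2]. The optimal Q-function $Q^*=\max_\pi Q^\pi$ satisfies Bellman's equation
$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\max_{a'}Q^*(s',a').$$
The optimal policies are those that are greedy for $Q^*$ in every state, and each of them has $Q^\pi=Q^*$. We denote the set of optimal policies for $R$ by $\Pi^*$.

The theorem of [4] refers to the component values $Q_c^{\pi^*}(s,a)$ of *the* optimal policy $\pi^*$. We call such a value *well defined* if it is the same for every $\pi^*\in\Pi^*$.

## 3 Convergence via Reward Perturbation

We first recall the two algorithms and their common assumptions, and then compare them.

**Standard Conditions.** Update $t$ uses an experience tuple $(s_t,a_t,\vec r_t,s_t')$ and a learning rate $\alpha_t\in[0,1]$. Put $r_t=\sum_c r_{t,c}$. Let $\alpha_t(s,a)$ equal $\alpha_t$ if $(s,a)=(s_t,a_t)$, and $0$ otherwise. The history $\mathcal F_t$ includes the initial tables, all earlier steps, and the choice of $s_t$, $a_t$, and $\alpha_t$. The standard conditions are as follows.

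- **(S1)** Given $\mathcal F_t$, the state $s_t'$ has distribution $T(s_t,a_t,\cdot)$, and each $r_{t,c}$ has mean $R_c(s_t,a_t)$ and variance bounded by a constant.
- **(S2)** Almost surely (a.s.), $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for all $s$ and $a$.

Subject to these conditions, exploration may depend on the history in any way.

**Q-Learning.** Given scalar rewards $\rho_t$, Q-learning changes one entry of a table $U^t$ at each step:
$$U^{t+1}(s_t,a_t)=(1-\alpha_t)U^t(s_t,a_t)+\alpha_t\Big(\rho_t+\gamma\max_a U^t(s_t',a)\Big).\tag{1}$$
Like [4], we start from its classical guarantee [14; 12; 2].

**Fact 1.** *Suppose that the standard conditions hold for a scalar reward. Then, from any initial table, $U^t$ converges a.s. to the optimal Q-function for that reward.*

This fact makes no reference to components. For completeness, the appendix proves it in exactly this form.

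**drQ.** At step $t$, drQ forms the total $Q^t=\sum_c Q_c^t$ and picks any $a_t^+\in\arg\max_a Q^t(s_t',a)$. It then changes one entry of each component table:
$$Q_c^{t+1}(s_t,a_t)=(1-\alpha_t)Q_c^t(s_t,a_t)+\alpha_t\big(r_{t,c}+\gamma Q_c^t(s_t',a_t^+)\big).\tag{2}$$

**Convergence of the Components.** All components use the same action $a_t^+$. Any linear combination of them therefore follows (1), except that the maximum is replaced by the value at $a_t^+$. This replacement can only lower the table, and that observation drives the proof.

**Theorem 1.** *Run drQ on a finite discounted MDP under the standard conditions, with any initial tables and any tie-breaking. Then a.s., for all $c$, $s$, and $a$,*
$$\min_{\pi\in\Pi^*}Q_c^\pi(s,a)\le\liminf_{t\to\infty}Q_c^t(s,a)\le\limsup_{t\to\infty}Q_c^t(s,a)\le\max_{\pi\in\Pi^*}Q_c^\pi(s,a).$$
*Hence $Q_c^t(s,a)\to Q_c^{\pi^*}(s,a)$ a.s. whenever this value is well defined. In particular, this holds for all $c$, $s$, and $a$ when the optimal policy is unique.*

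*Proof.* Fix $c$. For a real number $\lambda$, let $U_\lambda^t$ be the result of running (1) on drQ's own experience and learning rates, with rewards $\rho_t=r_t+\lambda r_{t,c}$ and initial table $Q^0+\lambda Q_c^0$. These rewards satisfy (S1) for the reward function $R+\lambda R_c$. So, for each fixed $\lambda$, Fact 1 gives
$$U_\lambda^t\to U_\lambda^*:=\max_\pi\,(Q^\pi+\lambda Q_c^\pi)\quad\text{a.s.}\tag{3}$$

*Step 1: compare the runs.* For every $t$,
$$Q^t+\lambda Q_c^t\le U_\lambda^t,\quad\text{with equality if }\lambda=0.\tag{4}$$
To see this, put $W^t=Q^t+\lambda Q_c^t$. Then $W^0=U_\lambda^0$, and (2) gives
$$W^{t+1}(s_t,a_t)=(1-\alpha_t)W^t(s_t,a_t)+\alpha_t\big(\rho_t+\gamma W^t(s_t',a_t^+)\big).$$
If $W^t\le U_\lambda^t$, then $W^t(s_t',a_t^+)\le\max_aU_\lambda^t(s_t',a)$, so comparison with (1) gives $W^{t+1}\le U_\lambda^{t+1}$. If $\lambda=0$, then $a_t^+$ maximizes $W^t(s_t',\cdot)$ and the two recursions coincide.

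*Step 2: identify the limit.* Let $\pi_\lambda$ be greedy for $U_\lambda^*$. Since there are finitely many policies, $U_\lambda^*\to Q^*$ as $\lambda\to0$. Choose $\delta>0$ so that every strict inequality between two entries of $Q^*$ also holds in $U_\lambda^*$ when $|\lambda|\le\delta$. For such $\lambda$, the policy $\pi_\lambda$ is also greedy for $Q^*$. Thus $\pi_\lambda\in\Pi^*$ and
$$U_\lambda^*=Q^{\pi_\lambda}+\lambda Q_c^{\pi_\lambda}=Q^*+\lambda Q_c^{\pi_\lambda}.\tag{5}$$

*Step 3: subtract.* By (3), (4), and (5), a.s. for both $\lambda=\delta$ and $\lambda=-\delta$,
$$\lambda Q_c^t\ \le\ U_\lambda^t-U_0^t\ \longrightarrow\ \lambda Q_c^{\pi_\lambda}.$$
Dividing by $\lambda$ gives $\limsup_t Q_c^t\le Q_c^{\pi_\delta}$ and $\liminf_t Q_c^t\ge Q_c^{\pi_{-\delta}}$. Both policies are in $\Pi^*$. ∎

**Large Learning Rates.** The customary bound $\alpha_t\le1$ is not written out in [4], and it can be dropped. For each fixed $n$, start the comparison runs at time $n$ from $Q^n+\lambda Q_c^n$, using the rates $\min(\alpha_t,1)$. The proof then applies on the event that $\alpha_t\le1$ for all $t\ge n$. By (S2), the union of these events has probability one.

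**Related Work.** The closest argument is that of [4], which shows that a contraction with the correct fixed point takes over after finitely many updates. That paper outlines the argument and defers the details to a longer version, which we have not seen. To carry out the outline, one must identify the eventual contraction and check the hypotheses of a stochastic approximation result for the component tables. One must also allow for the fact that the time at which the greedy policy settles is random and need not be a stopping time. The proof above replaces all of this with the induction in Step 1, which holds on every sample path from the first update. It needs no separate contraction, noise, or boundedness argument for the components.

Other analyses have different conclusions. Lin et al. [9] study a nonlinear extension with target tables. They first prove convergence of the policy and then obtain approximate convergence of the learned vectors through policy evaluation. Kaya et al. [5] combine an action gap with a contraction to analyze second moments in value iteration, under a condition analogous to our well-definedness. Fatemi and Tavakoli [3] prove convergence of the total for a broader class of decomposed algorithms.

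The ingredients of our proof have precedents. The case $\lambda=0$ of (4) is the known reason that the total converges [4]. Bounding Q-learning by other recursions driven by the same samples is an established technique [13; 8]. The piecewise linear dependence of optimal values on reward weights is familiar from multi-objective RL [1]. Step 3 is the difference-quotient argument for the convergence of subgradients of convex functions [11, Theorem 24.5], since (4) says that $Q_c^t$ is a subgradient of $\lambda\mapsto U_\lambda^t$ at zero. Our contribution is inequality (4) for $\lambda\ne0$ and its use to obtain the component limits, which we have not seen elsewhere.

## 4 A Case Study with Tied Actions

When optimal policies disagree on the components, one might hope that drQ still converges to the values of one of them, perhaps the one favored by its tie-breaking rule. The following example rules out this stronger reading of the theorem in [4].

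**Environment.** There is one state, which we omit from the notation, along with two actions and two reward types. Actions $1$ and $2$ yield the reward vectors $e_1=(1,0)$ and $e_2=(0,1)$, and $\gamma=1/2$. Both actions are optimal, with total value $2$. Since they lead to the same state, every policy satisfies
$$\vec Q^\pi(1)-\vec Q^\pi(2)=e_1-e_2,\tag{6}$$
where an arrow denotes the vector of component values.

**Proposition 1.** *In this MDP, for any tie-breaking rule, there is a run of drQ that meets the standard conditions and whose tables do not converge to $\vec Q^\pi$ for any policy $\pi$.*

*Proof.* Start from zero tables, and use the rate $1/n$ for the $n$th update of each action. By induction, both totals $Q^t(i)$ stay strictly below $2$. Learning proceeds in phases that alternate between the two actions. Phase $k$ repeats its action $i$, at least once, until $\|\vec Q^t(i)-2e_i\|\le1/k$.

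Suppose that some phase never ends. During that phase,
$$0<2-Q^{t+1}(i)\le(1-\alpha_t/2)\big(2-Q^t(i)\big),$$
so $Q^t(i)\to2$. The other total is frozen below $2$, so from some point on $i$ is the only greedy action. Then (2) becomes
$$\vec Q^{t+1}(i)-2e_i=(1-\alpha_t/2)\big(\vec Q^t(i)-2e_i\big).$$
Hence $\vec Q^t(i)\to2e_i$, which ends the phase and gives a contradiction.

Every phase therefore ends, each action is updated infinitely often, and the standard conditions hold. If the tables had a limit $\vec Q$, the rule for ending phases would force $\vec Q(1)=2e_1$ and $\vec Q(2)=2e_2$. By (6), no policy has these values. ∎

The same updates can be produced under $\epsilon$-greedy exploration with fixed $\epsilon>0$, by giving the other action learning rate zero during each phase.

## 5 Summary

Each component learned by table-based drQ lies between two scaled differences of ordinary Q-learning runs. In a finite discounted MDP under the standard conditions, this yields the convergence theorem of Juozapaitis et al. wherever its limit is well defined. Where optimal policies disagree, the same comparison bounds the limit points, but the tables need not converge to the values of any single policy.

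## Appendix: Proof of Fact 1

This proof of the classical result uses two known devices: measuring the noise at the fixed point [13] and absorbing it through the tails of a convergent series, as in [7]. We use the martingale convergence theorem in the following form [15, Section 12.13]. A square-integrable martingale converges a.s. if the conditional variances of its increments have an a.s. finite sum.

Let $U^*$ be the optimal Q-function for the scalar reward, and put
$$w_t=\rho_t+\gamma\max_aU^*(s_t',a)-U^*(s_t,a_t).$$
By (S1) and Bellman's equation, $w_t$ has mean zero and bounded variance given $\mathcal F_t$. By (S2), the series $\sum_t\alpha_t(x)w_t$ then converges a.s. for each pair $x=(s,a)$. Fix a sample path on which (S2) holds and all these series converge. Their tails $Z^t(x)=\sum_{k\ge t}\alpha_k(x)w_k$ tend to zero.

Let $D^t=U^t-U^*+Z^t$. Substituting into (1) gives, for every $x$,
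$$D^{t+1}(x)=(1-\alpha_t(x))D^t(x)+\alpha_t(x)\big(b_t+Z^t(x)\big),$$
where $b_t=\gamma\max_aU^t(s_t',a)-\gamma\max_aU^*(s_t',a)$. Since $|b_t|\le\gamma\|U^t-U^*\|\le\gamma\|D^t\|+\|Z^t\|$, we obtain
$$|D^{t+1}(x)|\le(1-\alpha_t(x))|D^t(x)|+\alpha_t(x)\big(\gamma\|D^t\|+2\|Z^t\|\big).\tag{7}$$
By induction, $\|D^t\|\le\max\{\|D^0\|,\,2\sup_k\|Z^k\|/(1-\gamma)\}$. Thus $L=\limsup_t\|D^t\|$ is finite.

For any $m>\gamma L$ and all large $t$, (7) gives
$$|D^{t+1}(x)|-m\le(1-\alpha_t(x))\big(|D^t(x)|-m\big).$$
Because $\sum_t\alpha_t(x)=\infty$, it follows that $\limsup_t|D^t(x)|\le m$ for every $x$. Hence $L\le\gamma L$, so $L=0$ and $U^t\to U^*$. ∎
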